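# Tight Complexity Bounds for Langevin-Based Sinkhorn Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn distributionally robust optimization (DRO) can be solved by alternating unadjusted Langevin steps, which track the worst-case distribution, with gradient steps on the decision. For $d$-dimensional data, existing analyses reach a $\varrho$-stationary point in $\widetilde{\mathcal O}(d\varrho^{-6})$ steps. They leave open whether better analysis or tuning can give $\varrho^{-4}$. We show that the exact order is $\sqrt d\,\varrho^{-5}$, up to logarithms. The lower bound allows any loop structure, any number of particles, and any preset stable schedule of step sizes and momentum. It holds already for two-dimensional decisions and strongly log-concave targets. For the single-loop method, we also determine the iteration complexity jointly in the sample size, the batch size and the number of particles. One particle per data point is optimal.

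## 1 Introduction

Sinkhorn DRO [18] protects a decision against distributions that are close to the data in an entropy-regularized transport cost. Its worst-case distribution is a mixture of $n$ Gibbs measures, one for each data point. Samples from these measures give gradient estimates, so it is natural to combine a sampler with stochastic gradient descent (SGD).

Wang [17] studies two such methods built on the unadjusted Langevin algorithm (ULA). A double-loop method finds a $\varrho$-stationary point with $\widetilde{\mathcal O}(d\varrho^{-6})$ gradient evaluations. A single-loop method with batch size $b$ uses $\mathcal O(nd\,b^{-1}\varrho^{-6})$ iterations, but is analyzed only with infinitely many particles. That paper suggests two causes for the gap to the usual rate $\varrho^{-4}$: the Langevin discretization and a conservative entropy bound. It leaves both the sharp rate and the finite-particle case open. We therefore ask:

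> *What is the best complexity that these methods can reach, however their loops, particles and step sizes are arranged?*

Our contributions are as follows.

**Lower Bound for All Schedules.** We define a class of Langevin–gradient schemes that contains both methods. Every scheme in the class needs $\Omega(\sqrt d\,\varrho^{-5}/\log^3(1/\varrho))$ Langevin steps (Theorem 3.5). A retuned double-loop method matches this up to logarithms. Thus one of the two missing powers of $\varrho$ is lost in the analysis, and the other is forced by the discretization.

**Exact Single-Loop Complexity.** With $m\in\{1,2,\dots,\infty\}$ particles per data point, the optimal number of single-loop iterations is, up to logarithms,
$$
\mathcal T=\frac{n\sqrt d}{b\,\varrho^{3}}+\frac{\sqrt d}{b\,m\,\varrho^{5}}+\Big(\frac1b-\frac1n\Big)\frac1{\varrho^{4}}. \tag{1}
$$
This is Theorem 4.2. Its upper bound settles the finite-particle case without requiring the particles to approximate their mean-field limit.

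### 1.1 Related Literature

**Optimization by Sampling.** Xu and Zhu [20] also prove an $\widetilde{\mathcal O}(d\varrho^{-6})$ bound for a double-loop Langevin method for Sinkhorn DRO. Similar iterations are used for marginal likelihood estimation [7] and implicit diffusion [13]. We know of no earlier matching lower bound for the combined sampling and optimization iteration.

**Lower Bounds in Optimization.** The benchmark $\varrho^{-4}$ comes from Arjevani et al. [1]. The closest work to ours is that of Drori and Shamir [8], who prove this bound for SGD. We borrow their idea of building the hard instance from the step-size schedule. Ha [10] gives algorithm-specific lower bounds for finite-dimensional descent–ascent. In our setting the gradient noise cannot be chosen freely, because it comes from particles that react to the decision. We remove this feedback with Bernstein's inequality, in the spirit of the polynomial method [14].

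**Bias of ULA.** The variance inflation of ULA on Gaussians is classical [19]. Playing such a bias against the time needed to forget the initial state gives lower bounds for a single sampling task; see, for example, [5]. Pedrotti and Whalley [15] prove that the Wasserstein bias at step size $\tau$ is $\mathcal O(\tau\sqrt d)$ for smooth strongly log-concave targets. Our upper bounds need that estimate under a log-Sobolev inequality (LSI). We prove this version in Appendix D as a tool and do not count it as a contribution.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, $z[1]$ for the first coordinate of $z$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We set $\bar\varrho=\varrho\log(1/\varrho)$ and $\ell=\log(d/\varrho)$. The positive constants $c,C$ may change from line to line. They are universal in lower bounds, and in upper bounds they depend only on the parameters $L,\alpha$ below. Throughout, $\varrho$ is smaller than such a constant.

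### 1.3 Organizations

Section 2 defines the problem and the class of schemes. Section 3 gives the general lower bound, and Section 4 treats the single-loop method. Section 5 concludes. Appendix A lists the standard facts we use, and Appendices B–D contain the proofs.

## 2 Setup of Sinkhorn DRO and Langevin–Gradient Schemes

Rescaling the data and the loss sets the penalty and entropy parameters to one. Up to a constant, the penalized Sinkhorn DRO objective for data $x_1,\dots,x_n\in\mathbb R^d$ is then [18]
$$
\Phi(\theta)=\frac1n\sum_{i=1}^n\log\mathbb E_{z\sim\mathcal N(x_i,\mathbf I)}\,e^{f(\theta,z)},\qquad \theta\in\mathbb R^{d_\theta},\ d_\theta\ge2 .
$$
Let $V_{\theta,i}(z)=\frac12\|z-x_i\|^2-f(\theta,z)$ and $\mu_{\theta,i}\propto e^{-V_{\theta,i}}$. Then
$$
\nabla\Phi(\theta)=\frac1n\sum_{i=1}^n\mathbb E_{\mu_{\theta,i}}\nabla_\theta f(\theta,z).
$$
This is the hypergradient analyzed in [17]. (The upper-level risk displayed there has an extra covariance term in its gradient, so we work with $\Phi$ itself.)

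**Assumption 2.1.** The instance belongs to the class $\mathcal C(L,\alpha)$ defined by the following conditions.

(I) $\nabla f$ is $L$-Lipschitz in $(\theta,z)$, and $\|\nabla_\theta f\|\le L$.

(II) Every $\mu_{\theta,i}$ is well defined and satisfies LSI with constant $\alpha$.

(III) $\Phi(0)-\inf\Phi\le L$, and $\|\nabla_zf(0,x_i)\|\le L\sqrt d$ for all $i$.

Conditions (I) and (II) are those of [17], with the constants merged. Condition (III) quantifies the initial guess. By LSI and Talagrand's inequality, $\mathcal W_2(\mu_{\theta,i},\mu_{\theta',i})\le L\|\theta-\theta'\|/\alpha$. Hence $\nabla\Phi$ is $(L+L^2/\alpha)$-Lipschitz.

**Definition 2.2 (Langevin–Gradient Scheme).** A scheme consists of three objects. They may depend on $n,d,\varrho$ and the class, but not on the instance.

(I) A horizon $T$ and deterministic numbers $0\le\gamma_k\le\beta_k\le1$.

(II) A possibly random *plan*. It specifies finitely many particles $a$, labels $i(a)\in[n]$, step sizes $\tau_k^a\in[0,1]$, and weights $w_k^a\ge0$ with $\sum_aw_k^a=1$.

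(III) A random output index $R\in\{0,\dots,T\}$.

Starting from $\theta_0=r_0=0$ and $z_0^a\sim\mathcal N(x_{i(a)},\mathbf I)$, the scheme iterates
$$
\begin{aligned}
v_k&=\textstyle\sum_a w_k^a\,\nabla_\theta f(\theta_k,z_k^a),\\
r_{k+1}&=(1-\beta_k)r_k+\beta_kv_k,\qquad \theta_{k+1}=\theta_k-\gamma_kr_{k+1},\\
z_{k+1}^a&=z_k^a-\tau_k^a\nabla V_{\theta_k,i(a)}(z_k^a)+\sqrt{2\tau_k^a}\,\zeta_k^a,\qquad \zeta_k^a\sim\mathcal N(0,\mathbf I).
\end{aligned}
$$
The plan, $R$ and all the Gaussian vectors are mutually independent. The *cost* is the expected number of pairs $(k,a)$ with $\tau_k^a>0$. The scheme is *$\varrho$-accurate* on a class if $\mathbb E\|\nabla\Phi(\theta_R)\|^2\le\varrho^2$ for every instance in it.

**Remark 2.3 (Scope of the Class).** Iterations with $\gamma_k=\beta_k=0$ form an inner loop, and a restart uses a new particle. The class therefore covers cold and warm starts, growing batches, decreasing or cyclic steps, and averages along trajectories. For $L=1$, the stability conditions $\gamma_k\le\beta_k$ and $\tau_k^a\le1$ are weaker than those used in the proofs of [17]. The accuracy criterion is the one used there. The cost does not charge for evaluations of $\nabla_\theta f$.

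## 3 Lower Bound for Langevin–Gradient Schemes

Fix a scheme that is $\varrho$-accurate on $\mathcal C(1,\frac12)$. We show that its run splits into about $\varrho^{-2}$ blocks. A typical block needs about $\varrho^{-2}$ decorrelated samples, and each sample costs about $\sqrt d/\varrho$ steps within that block. The proofs are in Appendix B.

### 3.1 Reduction to Free Particles

We first describe how the decision responds to an input on a quadratic loss.

**Lemma 3.1 (Nonnegative Response).** Suppose a coordinate $y$ of $\theta$ receives the gradients $v_k=(y_k-u_k)/4$. Then $y_l=\sum_{k<l}q_{lk}u_k$. The coefficients depend only on $(\gamma_k,\beta_k)$ and satisfy $q_{lk}\ge0$ and $\sum_kq_{lk}\le1$.

Call a pair $(k,a)$ with $k<R$ a *reading*, and give it the weight $q_{Rk}w_k^a$. The total weight is at most one. For an array $\psi=(\psi_k^a)$, define the random variable
$$
\langle\psi\rangle=\sum_{k<R}\sum_aq_{Rk}\,w_k^a\,\psi_k^a .
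$$
The *free particles* $Z_k^a$ are those produced by the same plan and the same Gaussian vectors when $f=0$.

A *test function* is a function $h:\mathbb R^d\to\mathbb R$ with $\sum_i\mathbb E_{\mathcal N(x_i,\mathbf I)}h=0$ that extends holomorphically, with $|h|\le3$, to $\{z\in\mathbb C^d:\|\mathrm{Im}\,z\|<1/4\}$.

**Lemma 3.2 (Linearization).** Every test function satisfies $\|\langle h(Z)\rangle\|_{L^2}\le C\bar\varrho$.

A schedule might try to cancel its sampling error through the feedback from the decision to the particles. Lemma 3.2 shows that this gains at most a logarithm.

### 3.2 Analysis of Bias and Forgetting

Given the plan, the free particles are independent Gaussian processes. We have $Z_k^a\sim\mathcal N(x_{i(a)},(1+\delta_k^a)\mathbf I)$, where the excess variance obeys
$$
\delta_0^a=0,\qquad \delta_{k+1}^a=(1-\tau_k^a)^2\delta_k^a+(\tau_k^a)^2 .
$$
Define
$$
F_{jk}^a=1-\prod_{j\le t<k}(1-\tau_t^a),\qquad N_{jk}^a=\#\{t: j\le t<k,\ \tau_t^a>0\}.
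$$
Both vanish for $k\le j$. The number $F_{jk}^a$ is the fraction of its state at time $j$ that the particle has forgotten by time $k$. For fixed $j$, we write $F_j$ and $N_j$ for the arrays indexed by $(k,a)$.

With $\omega_t=\tau_t^a\prod_{t<s<k}(1-\tau_s^a)$, we have $F_{jk}^a=\sum_{j\le t<k}\omega_t$ and $\delta_k^a=\sum_{t<k}\omega_t^2\le1$. The Cauchy–Schwarz inequality gives
$$
(F_{jk}^a)^2\le N_{jk}^a\,\delta_k^a . \tag{2}
$$
So no choice of step sizes lets a particle forget quickly while its excess variance stays small. The next two lemmas show that an accurate scheme needs both small excess variance and forgetting.

**Lemma 3.3 (Excess Variance).** There is a universal $A_0$ such that $\|\langle\min\{1,\sqrt d\,\delta\}\rangle\|_{L^2}\le A_0\bar\varrho$.

**Lemma 3.4 (Forgetting).** There is a universal $A_1$ such that, for every $j$,
$$
\mathbb P\big(R\ge j,\ \langle F_j\rangle\le1/32\big)\le A_1\varrho^2 .
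$$

### 3.3 Complexity Bounds

**Theorem 3.5 (Lower Bound).** For all $n,d\ge1$, every Langevin–gradient scheme that is $\varrho$-accurate on $\mathcal C(1,\frac12)$ has cost at least
$$
\frac{c\,\sqrt d}{\varrho^{5}\log^3(1/\varrho)} .
$$
The proof uses only losses that depend on two coordinates of $\theta$ and for which every $V_{\theta,i}$ is $\frac12$-strongly convex.

**Proposition 3.6 (Matching Upper Bound).** Run the double-loop method of [17] with outer step $\Theta(\varrho^2)$, $\Theta(\varrho^{-4})$ outer iterations, Langevin step $\tau=\Theta(\varrho/\sqrt d)$, and $\Theta(\ell/\tau)$ inner steps. For suitable constants, it is $\varrho$-accurate on $\mathcal C(L,\alpha)$ and uses $\mathcal O(\sqrt d\,\varrho^{-5}\ell)$ gradient evaluations.

**Remark 3.7 (Other Initializations and Samplers).** Theorem 3.5 also holds when the particles start at the data points, as in [20]; see Appendix B. The theorem concerns a class of algorithms and is not an oracle lower bound. High-accuracy samplers such as that of [4] lie outside the class and avoid the factor $1/\varrho$ per sample.

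## 4 Exact Complexity of the Single-Loop Algorithm

A *single-loop scheme* keeps $m$ particles for each data point. It draws independent uniform subsets $I_k\subseteq[n]$ of size $b$ and, for a deterministic sequence $(\tau_k)$, uses
$$
\tau_k^a=\tau_k\mathbf 1\{i(a)\in I_k\},\qquad w_k^a=\frac{\mathbf 1\{i(a)\in I_k\}}{bm}.
$$
For $m=\infty$, the average over the particles of a data point is replaced by its expectation given the index sets. With constant parameters, this is the mean-field algorithm of [17]. Write $\nu=1/b-1/n$.

### 4.1 Convergence Analysis with Finitely Many Particles

For the upper bound, take $\beta_k=1$, take $R$ uniform on $[T]$, and use the constant parameters
$$
\tau=\frac{c_1\varrho}{\sqrt d},\quad
K=\Big\lceil\frac{C_1\ell n}{b\tau}\Big\rceil,\quad
\gamma=c_2\min\Big\{\frac1{K\ell},\frac{nm\varrho^2}{K},\frac{\varrho^2}{\nu}\Big\},\quad
T=\Big\lceil\frac{C_2}{\gamma\varrho^2}\Big\rceil. \tag{3}
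$$
Here $\varrho^2/0=\infty$. For the analysis, the iteration is continued past $T$. Let $\mathcal G_k$ be generated by the run up to time $k$ and by all the index sets. Define
$$
G_k=\frac1{nm}\sum_a\nabla_\theta f(\theta_k,z_k^a),\qquad
E_k=G_{k+K}-\nabla\Phi(\theta_k),\qquad
D_k=\max_{0\le j\le K}\mathbb E\|\theta_{k+j}-\theta_k\|^2 .
$$
We compare the run with one in which the decision is frozen for $K$ iterations. Such delays are standard for Markovian gradients [9], and entropy comparison with independent particles is standard in mean-field theory [11].

**Lemma 4.1 (Tracking Error).** Let $m<\infty$. There are $C_1,C$ depending only on $L,\alpha$ with the following property. For any $c_1,c_2\in(0,1]$ and $C_2\ge1$, all sufficiently small $\varrho$, and all $k\in[T]$,
$$
\mathbb E\big\|\mathbb E[E_k\mid\mathcal G_k]\big\|^2\le C(\tau^2d+\ell D_k),\qquad
\mathbb E\|E_k\|^2\le C\Big(\tau^2d+\ell D_k+\frac1{nm}\Big).
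$$

### 4.2 Matching Bounds

**Theorem 4.2 (Single-Loop Complexity).** Let $L\ge1$, $0<\alpha\le\frac12$, $b\in[n]$ and $1\le m\le\infty$. Let $T^*$ be the smallest horizon of a single-loop scheme that is $\varrho$-accurate on $\mathcal C(L,\alpha)$. With $\mathcal T$ as in (1),
$$
\frac{c\,\mathcal T}{\log^3(1/\varrho)}\le T^*\le C\,\mathcal T\log^2(d/\varrho).
$$
The parameters (3) attain the upper bound.

Both results are proved in Appendix C. The three terms of $\mathcal T$ come from refreshing the stored particles, from Langevin noise, and from mini-batch noise.

**Remark 4.3 (Mean Field Versus Particles).** Fix $n$ and $d$, and ignore logarithms. The mean-field algorithm needs $\varrho^{-4}$ iterations if $b<n$, and $\varrho^{-3}$ if $b=n$. With any fixed finite $m$, it needs $\varrho^{-5}$. The mean-field model thus has a different exponent from any implementation with a fixed number of particles.

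**Remark 4.4 (Single Loop Versus Double Loop).** Up to logarithms, the gradient count $bmT^*$ is smallest at $m=1$, where it equals $\sqrt d\,\varrho^{-3}(n+\varrho^{-2})$. The single loop matches the double loop when $n\le\varrho^{-2}$. For larger $n$ it is slower by the factor $n\varrho^2$, under every schedule.

## 5 Conclusion

Langevin–gradient schemes for Sinkhorn DRO have complexity $\sqrt d\,\varrho^{-5}$ up to logarithms. Preset step-size schedules, stable momentum, warm starts and additional particles do not improve this order.

Several questions remain. We have not optimized the logarithms or the dependence on $L$ and $\alpha$. The lower bound does not cover steps or output indices chosen from observed gradients, schedules with $\gamma_k>\beta_k$, or signed weights such as those of multilevel estimators. It would be useful to know which of these changes is enough to lower the exponent.

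## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[2] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[4] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

[5] F. Chen, S. Chewi, J. Lu, M. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.

[6] E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. *J. Anal. Math.*, 1992.

[7] V. De Bortoli, A. Durmus, M. Pereyra, A. Vidal. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Stat. Comput.*, 2021.

[8] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

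[9] J. Duchi, A. Agarwal, M. Johansson, M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.

[10] J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.

[11] P.-E. Jabin, Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Invent. Math.*, 2018.

[12] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Stat.*, 2013.

[13] P. Marion et al. Implicit diffusion: efficient optimization through stochastic sampling. arXiv:2402.05468.

[14] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

[15] F. Pedrotti, P. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.

[16] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

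[17] J. Wang. Iterative sampling methods for Sinkhorn distributionally robust optimization. arXiv:2512.12550.

[18] J. Wang, R. Gao, Y. Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926.

[19] A. Wibisono. Sampling as optimization in the space of measures. *COLT*, 2018.

[20] Z. Xu, J.-J. Zhu. Gradient flow sampler-based distributionally robust optimization. arXiv:2510.25956.

## A Definitions and Standard Facts

Let $\mu\propto e^{-V}$, where $\nabla V$ is $(1+L)$-Lipschitz. It satisfies LSI with constant $\alpha$ if
$$
\mathrm{KL}(\rho\|\mu)\le\frac1{2\alpha}\mathbb E_\rho\|\nabla\log(\rho/\mu)\|^2\quad\text{for all }\rho .
$$
Let $P_t$ be the semigroup of the Langevin diffusion $\mathrm dX_t=-\nabla V(X_t)\mathrm dt+\sqrt2\,\mathrm dB_t$. Inside $\mathrm{KL}$ and the Wasserstein distance $\mathcal W_2$, a random vector stands for its law.

**(F1)** If $V$ is $\alpha$-strongly convex, LSI holds. LSI implies Talagrand's inequality $\mathcal W_2^2(\rho,\mu)\le\frac2\alpha\mathrm{KL}(\rho\|\mu)$. It also implies $\|P_tg\|_{L^p(\mu)}\le\|g\|_{L^2(\mu)}$ for $p=1+e^{2\alpha t}$ [2].

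**(F2)** Under LSI, $\mathbb E_\rho\|\nabla V\|^2\le C(\mathrm{KL}(\rho\|\mu)+d)$ [16, Lemma 12].

**(F3)** (Donsker–Varadhan.) $\mathbb E_\rho\varphi\le\mathrm{KL}(\rho\|\rho')+\log\mathbb E_{\rho'}e^\varphi$. The divergence is the smallest constant for which this holds for all bounded $\varphi$.

**(F4)** (Girsanov; see [12].) Let $\mathrm dY_t=(-\nabla V(Y_t)+u_t)\mathrm dt+\sqrt2\,\mathrm dB_t$, with $u$ adapted and square integrable. The KL divergence of its path law on $[0,t]$ from that of the Langevin diffusion started from $\rho$ is at most $\mathrm{KL}(Y_0\|\rho)+\frac14\int_0^t\mathbb E\|u_s\|^2\mathrm ds$.

**(F5)** (Bernstein [3].) A polynomial $P$ of degree at most $N$ satisfies $|P'(0)|\le (N/r)\max_{[-r,r]}|P|$.

## B Proofs of Technical Results in Section 3

Define $Q$ by $Q(0)=0$ and $Q'(y)=\frac14\max\{-1,\min\{y,1\}\}$. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(y)=y$ on $[-1,1]$.

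**Proof of Lemma 3.1.** The recursion is linear, so the coefficients exist. We claim that the cone $\{y\ge0,\ 2r\le y\}$ is invariant under zero input. One step from a point of the cone gives $r'\le(2-\beta)y/4$. Since $\gamma\le\beta$,
$$
y'\ge(1-\gamma/2)y\ge0,\qquad y'-2r'=y-(2+\gamma)r'\ge\Big(1-\frac{(2+\gamma)(2-\beta)}4\Big)y\ge0 .
$$
A unit impulse at time $k$ produces $(y,r)=(\gamma_k\beta_k/4,-\beta_k/4)$, which lies in the cone. Hence $q_{lk}\ge0$. For $u\equiv1$, the pair $(1-y,-r)$ follows the zero-input recursion from $(1,0)$. Hence $\sum_kq_{lk}\le1$. ∎

**Proof of Lemma 3.2.** Cauchy's estimates on complex lines give $\|\nabla h\|\le24$ when $\|\mathrm{Im}\,z\|\le1/8$, and $\|\nabla^2h\|_{\mathrm{op}}\le96$ on $\mathbb R^d$. Consider
$$
f_\kappa(y,z)=Q(y)+\kappa\,\chi(y)h(z).
$$
The second term and its first two derivatives are bounded by $C|\kappa|$. By (F1), there is a universal $\kappa_0\in(0,1/384)$ such that $f_\kappa\in\mathcal C(1,\frac12)$ for real $|\kappa|\le\kappa_0$.

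*Complex coupling.* Replace $Q(y)$ and $\chi(y)$ by $y^2/8$ and $y$. Run the scheme with complex $|\kappa|<1/192$, using the same randomness for every $\kappa$. By Lemma 3.1,
$$
\begin{aligned}
y_l&=-4\kappa\sum_{k<l}\sum_aq_{lk}w_k^a\,h(z_k^a),\\
z_{k+1}^a-Z_{k+1}^a&=(1-\tau_k^a)(z_k^a-Z_k^a)+\tau_k^a\,\kappa\,y_k\nabla h(z_k^a).
\end{aligned}
$$
By induction, $|y_k|\le12|\kappa|<1$ and $\|z_k^a-Z_k^a\|\le24|\kappa|<1/8$, and all iterates are holomorphic in $\kappa$. Since $|y_k|<1$, this is the true run on $f_\kappa$ when $\kappa$ is real. The derivative of $y_R$ at $\kappa=0$ is $-4\langle h(Z)\rangle$.

*Real coupling.* For $|y|\le1$ we have $\Phi'(y)=y/4+\kappa\Lambda'(\kappa y)$, where
$$
\Lambda(u)=\frac1n\sum_i\log\mathbb E_{\mathcal N(x_i,\mathbf I)}e^{uh}.
$$
The function $\Lambda$ is convex and $\Lambda'(0)=0$, so $|\Phi'(y)|\ge|y|/4$. Accuracy gives $\|y_R\|_{L^2}\le4\varrho$ for real $|\kappa|\le\kappa_0$.

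*Interpolation.* We may assume $\|\langle h(Z)\rangle\|_{L^2}>0$. Set
$$
\Psi(\kappa)=\mathbb E\big[y_R\,\langle h(Z)\rangle\big]\big/\|\langle h(Z)\rangle\|_{L^2}.
$$
This function is holomorphic. It is bounded by $1$ on the disc $|\kappa|\le2\kappa_0$ and by $4\varrho$ on $[-\kappa_0,\kappa_0]$. On that interval, its Taylor polynomial of degree $N=\lceil\log_2(1/\varrho)\rceil$ has error at most $\sum_{j>N}2^{-j}\le\varrho$. By (F5),
$$
4\|\langle h(Z)\rangle\|_{L^2}=|\Psi'(0)|\le5\varrho N/\kappa_0 .\qquad∎
$$

**Proof of Lemma 3.3.** Take all $x_i=0$, and let $\xi\sim\mathcal N(0,\mathbf I)$. Define
$$
S(z)=\frac1{\sqrt d}\sum_{j=1}^d\big(2^{-1/2}-e^{-z[j]^2/2}\big),\qquad h=\tanh S-\mathbb E\tanh S(\xi).
$$
On the strip $|\mathrm{Im}\,t|\le1/4$ we have $|te^{-t^2/2}|\le1$. Hence $|\mathrm{Im}\,S(z)|\le\|\mathrm{Im}\,z\|$ whenever $\|\mathrm{Im}\,z\|<1/4$. Since $|\tanh|\le1$ on the same strip, $h$ is a test function.

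We claim that
$$
\mathbb E\,h(\sqrt{1+\delta}\,\xi)\ge c\min\{1,\sqrt d\,\delta\}\qquad(0\le\delta\le1). \tag{4}
$$
The left side increases with $\delta$, so we may assume $\sqrt d\,\delta\le1$. Let $\Delta=S(\sqrt{1+\delta}\,\xi)-S(\xi)$. Because $0\le e^{-t}-e^{-(1+\delta)t}\le\delta$ for $t\ge0$, we have $0\le\Delta\le\sqrt d\,\delta$. Also,
$$
\mathbb E\Delta=\sqrt d\,\big(2^{-1/2}-(2+\delta)^{-1/2}\big)\ge\sqrt d\,\delta/11 .
$$
The variable $S(\xi)$ is centered with variance at most $1/4$, so $\mathbb P(|S(\xi)|>3)\le1/36$. The left side of (4) is therefore at least
$$
\operatorname{sech}^2(4)\,\mathbb E\big[\Delta\mathbf 1\{|S(\xi)|\le3\}\big]\ge\operatorname{sech}^2(4)\Big(\frac1{11}-\frac1{36}\Big)\sqrt d\,\delta .
$$
This proves (4). Thus the mean of $\langle h(Z)\rangle$, given the plan and $R$, is at least $c\langle\min\{1,\sqrt d\,\delta\}\rangle$. Jensen's inequality and Lemma 3.2 finish the proof. ∎

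**Proof of Lemma 3.4.** Take all $x_i=0$, and put $t_k=\sum_{l<k}\gamma_l$. We use one coordinate of $\theta$ as a clock that changes the target distribution at time $j$.

*Step 1: The clock.* Define $U$ by $U(0)=0$ and
$$
U'(s)=-\tfrac18\max\{0,\min\{s,1,4-s\}\}.
$$
Consider the loss $U(s)$ with $s=\theta[1]+s_0$, which lies in $\mathcal C(1,\frac12)$. Its iterates $s_k$ are deterministic and satisfy $0\le s_{k+1}-s_k\le\gamma_k/8$.

The value $s_j$ is continuous in the offset $s_0$. It equals $0$ when $s_0=0$, and is at least $1$ when $s_0=1$. Choose $s_0$ so that $s_j=1$. If $l\ge j$ and $t_l\le t_j+16$, then $s_l\in[1,3]$ and $|U'(s_l)|=1/8$. Accuracy gives
$$
\mathbb P(R\ge j,\ t_R\le t_j+16)\le64\varrho^2 .
$$
This holds for every $j$. Applying it to the first index with $t_j\ge t$ shows that $\mathbb P(t\le t_R\le t+16)\le64\varrho^2$ for every $t$. Therefore
$$
\mathbb P(R\ge j,\ t_R<t_j+17)\le128\varrho^2. \tag{5}
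$$

*Step 2: Two instances.* Keep the offset with $s_j=1$, and let $y=\theta[2]$. Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$
f_\pm=U(s)+Q(y)+\kappa\big(\chi(y)\pm\sigma(s)\big)\sin z[1].
$$
Let $\Lambda(u)=\log\mathbb E_{\xi\sim\mathcal N(0,1)}e^{u\sin\xi}$, so that $\Lambda''(0)=(1-e^{-2})/2>1/4$. Fix a universal $\kappa\in(0,1/8]$ such that $f_\pm\in\mathcal C(1,\frac12)$, $\kappa\sigma'\le1/16$, and $\Lambda''\ge1/4$ on $[-2\kappa,2\kappa]$.

Run both instances with the same randomness. The runs coincide up to time $j$, because $\sigma=\sigma'=0$ for $s\le1$. By Lemma 3.1 and induction, $|y_k^\pm|\le4\kappa\le1/2$. Hence $\|\nabla_zf_\pm\|\le2\kappa$ along the runs. For $k\ge j$ we have $F_{j,k+1}^a=(1-\tau_k^a)F_{jk}^a+\tau_k^a$. Induction and Lemma 3.1 then give
$$
\|z_k^{a,+}-z_k^{a,-}\|\le4\kappa F_{jk}^a,\qquad |y_R^+-y_R^-|\le16\kappa^2\langle F_j\rangle . \tag{6}
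$$

*Step 3: The clock passes $2$.* Suppose $t_R\ge t_j+17$. We claim that $s_R\ge2$ in both runs. We have $\partial_sf_\pm\le0$ everywhere and $\partial_sf_\pm\le-1/16$ for $s\in[1,2]$. If $s_R<2$, then for $j\le k<R$ the $s$-coordinate of $-r_{k+1}$ is at least
$$
\frac1{16}\Big(1-\prod_{l=j}^k(1-\beta_l)\Big)\ge\frac1{16}\big(1-e^{-(t_{k+1}-t_j)}\big).
$$
Multiplying by $\gamma_k$ and summing gives $s_R-1\ge\frac1{16}\int_0^{17}(1-e^{-t})\,\mathrm dt\ge1$. This is a contradiction.

*Step 4: Comparing gradients.* For $s\ge2$ and $|y|\le1$, we have $\partial_y\Phi_\pm=y/4+\kappa\Lambda'(\kappa(y\pm1))$. So when $t_R\ge t_j+17$, (6) implies
$$
\partial_y\Phi_+(\theta_R^+)-\partial_y\Phi_-(\theta_R^-)\ge\kappa^2/4-4\kappa^2\langle F_j\rangle .
$$
The right side is at least $\kappa^2/8$ if $\langle F_j\rangle\le1/32$. The left side has $L^2$ norm at most $2\varrho$. Markov's inequality and (5) prove the lemma with $A_1=128+256\kappa^{-4}$. ∎

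**Proof of Theorem 3.5.**

*Step 1: Blocks.* Put $p=8A_1\varrho^2\le1$. Since $\langle F_j\rangle=0$ when $R=j$, Lemma 3.4 gives $\mathbb P(R=j)\le p$. Split $\{0,\dots,T\}$ into consecutive blocks, closing each block as soon as its probability under $R$ reaches $p$. There are at most $2/p$ blocks, and each has probability at most $2p$.

Let $J$ be the first index of the block containing $R$. Summing Lemma 3.4 over the blocks gives
$$
\mathbb P(\langle F_J\rangle\le1/32)\le1/4. \tag{7}
$$
Let $W=\sum_aN_{JR}^a$ be the number of Langevin steps made in the iterations $J\le k<R$. For each $k$ we have $\mathbb P(J\le k<R)\le2p$. Since $R$ is independent of the plan,
$$
\mathbb EW\le2p\cdot\mathrm{Cost},\qquad \mathbb E(R-J)\le2pT. \tag{8}
$$

*Step 2: Good readings.* Put $\delta_*=512A_0\bar\varrho/\sqrt d$. For small $\varrho$ we have $\sqrt d\,\delta_*\le1$. Call a reading *good* if $F_{Jk}^a\ge1/64$ and $\delta_k^a\le\delta_*$.

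By (7), with probability at least $3/4$, the readings with $F_{Jk}^a\ge1/64$ have weight at least $1/64$. By Lemma 3.3, $\mathbb E\langle\mathbf 1\{\delta>\delta_*\}\rangle\le1/512$. So with probability at least $3/4$, the readings with $\delta_k^a>\delta_*$ have weight at most $1/128$. The event
$$
\mathcal E=\{\text{the good readings have total weight at least }1/128\}
$$
therefore has probability at least $1/2$. It is determined by the plan and $R$. By (2), every good reading satisfies
$$
N_{Jk}^a\ge M:=\frac1{64^2\,\delta_*}=\frac{c\sqrt d}{\bar\varrho}. \tag{9}
$$

*Step 3: Correlated groups.* Group the good readings by the pair $(a,\lfloor N_{Jk}^a/M\rfloor)$. By (9), the second entry lies between $1$ and $N_{JR}^a/M$. Hence there are at most $W/M$ groups. If $(k,a)$ and $(k',a)$ are in one group and $k\le k'$, then $N_{kk'}^a<M$. By (2), $F_{kk'}^a\le\sqrt{M\delta_*}=1/64$.

Take all $x_i=0$ and the test function $h(z)=\sin z[1]$. For centered jointly Gaussian $X,X'$,
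$$
\mathbb E[\sin X\sin X']=e^{-(\operatorname{Var}X+\operatorname{Var}X')/2}\sinh\operatorname{Cov}(X,X').
$$
Given the plan and $R$, the variables $Z_k^a[1]$ have variance at most $2$. Different particles are independent, and for $k\le k'$,
$$
\operatorname{Cov}(Z_k^a[1],Z_{k'}^a[1])=(1+\delta_k^a)(1-F_{kk'}^a)\ge0 .
$$
So every product $h(Z_k^a)h(Z_{k'}^{a'})$ has nonnegative conditional mean. Within a group, this mean is at least $e^{-2}/2$. On $\mathcal E$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\big[\langle h(Z)\rangle^2\mid\text{plan},R\big]\ge c\sum_{\text{groups}}(\text{weight of the group})^2\ge\frac{cM}{W}.
$$

*Step 4: Counting.* Lemma 3.2 now yields $\mathbb E[\mathbf 1_{\mathcal E}/W]\le C\bar\varrho^2/M$. Since
$$
\tfrac14\le\mathbb P(\mathcal E)^2\le\mathbb EW\cdot\mathbb E[\mathbf 1_{\mathcal E}/W],
$$
we get $\mathbb EW\ge cM/\bar\varrho^2$. By (8) and (9), $\mathrm{Cost}\ge c\sqrt d\,\varrho^{-2}\bar\varrho^{-3}$. ∎

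**Proof of Proposition 3.6.** Each outer iteration draws a uniform $i$, runs ULA for $\mu_{\theta,i}$ from $\mathcal N(x_i,\mathbf I)$, and takes one gradient step of size $\gamma$. All iterates satisfy $\|\theta\|\le L\gamma T_{\rm out}=\mathcal O(\varrho^{-2})$. By LSI,
$$
\mathrm{KL}(\mathcal N(x_i,\mathbf I)\|\mu_{\theta,i})\le\frac1{2\alpha}\mathbb E_{\mathcal N(x_i,\mathbf I)}\|\nabla_zf(\theta,z)\|^2\le C(d+\|\theta\|^2). \tag{10}
$$
By Lemma D.1(II), after $C\ell/\tau$ inner steps the gradient estimate has squared conditional bias at most $C\tau^2d$. Its norm is at most $L$. Smoothness of $\Phi$ gives
$$
\mathbb E\Phi(\theta_{k+1})\le\mathbb E\Phi(\theta_k)-\frac\gamma2\mathbb E\|\nabla\Phi(\theta_k)\|^2+C\gamma(\tau^2d+\gamma).
$$
Summing shows that the uniform output satisfies
$$
\mathbb E\|\nabla\Phi(\theta_R)\|^2\le C\Big(\frac1{\gamma T_{\rm out}}+\tau^2d+\gamma\Big).
$$
This is at most $\varrho^2$ for suitable constants. ∎

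**Proof of the first claim in Remark 3.7.** The proofs of Lemmas 3.2 and 3.4 do not use the initial law. With starts at the data points, the free particles are
$$
\widetilde Z_k^a=Z_k^a-\Pi_k^a(Z_0^a-x_{i(a)}),\qquad \Pi_k^a=1-F_{0k}^a,
$$
where $Z$ still has the Gaussian start. It suffices to transfer Lemma 3.2 from $\widetilde Z$ to $Z$.

Take $x_i=0$ and add $-\frac12\sqrt d\,z[1]$ to $f_\kappa$. This only translates the Gaussian reference measure, so the proof of Lemma 3.2 applies to $h(z)=\tanh(z[1]+\frac12\sqrt d)$. At $\kappa=0$, the argument of $\tanh$ is conditionally Gaussian with mean $\frac12\sqrt d\,\Pi_k^a$ and variance at most $2$. The conditional mean of $h$ is thus at least $c\min\{1,\sqrt d\,\Pi_k^a\}$. Hence
$$
\|\langle\min\{1,\sqrt d\,\Pi\}\rangle\|_{L^2}\le C\bar\varrho .
$$
For any test function $h$, the conditional $L^2$ norm of $h(Z_k^a)-h(\widetilde Z_k^a)$ is at most $C\min\{1,\sqrt d\,\Pi_k^a\}$. Minkowski's inequality completes the transfer. ∎

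## C Proofs of Technical Results in Section 4

**Proof of Lemma 4.1.** Write $g=\nabla_\theta f$. The constants $C'$ below may also depend on $c_1$ and $C_2$.

*Step 1: Moments.* For $k\le T$ we have $\|\theta_k\|\le L\gamma T\le C'\varrho^{-2}$. Condition on the index sets. At its own update times, each particle follows the chain of Lemma D.1 for $V_{0,i(a)}$, with perturbations of norm at most $C'\varrho^{-2}$. By (10), Lemma D.1(I) and (F2),
$$
\mathbb E\big[\|\nabla V_{\theta_k,i(a)}(z_k^a)\|^2\mid\text{index sets}\big]\le C'(d+\varrho^{-4}). \tag{11}
$$

*Step 2: The frozen run.* Condition on $\mathcal G_k$. Let $\tilde z^a$ be the position of particle $a$ at time $k+K$ if the decision is held at $\theta_k$. These positions are conditionally independent.

Suppose $i=i(a)$ is drawn $n_i$ times in this window. After its first step, the particle is Gaussian with covariance $2\tau\mathbf I$. By LSI, its divergence from $\mu_{\theta_k,i}$ is then at most $C(d/\tau+\|\nabla V_{\theta_k,i}(z_k^a)\|^2)$. Lemma D.1(II) gives
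$$
\big\|\mathbb E[g(\theta_k,\tilde z^a)\mid\mathcal G_k]-\mathbb E_{\mu_{\theta_k,i}}g(\theta_k,\cdot)\big\|^2
\le C\tau^2d+Ce^{-c\tau n_i}\Big(\frac d\tau+\|\nabla V_{\theta_k,i}(z_k^a)\|^2\Big).
$$
This also holds when $n_i=0$, because $g$ is bounded.

The count $n_i$ is binomial with parameters $K$ and $b/n$. Choose $C_1\ge1$ so that
$$
\mathbb Ee^{-c\tau n_i}\le e^{-c\tau Kb/(2n)}\le(d/\varrho)^{-7}.
$$
By (11), the term containing $n_i$ then has mean at most $C'(d/\varrho)^{-3}$. This is below $\tau^2d=c_1^2\varrho^2$ for small $\varrho$. Therefore $\widetilde G=\frac1{nm}\sum_a\mathbb E[g(\theta_k,\tilde z^a)\mid\mathcal G_k]$ satisfies
$$
\mathbb E\|\widetilde G-\nabla\Phi(\theta_k)\|^2\le C\tau^2d. \tag{12}
$$

*Step 3: Change of measure.* Given $\mathcal G_k$, let $\mathcal K$ be the KL divergence of the true joint law of the particle paths in the window from the frozen law. Each $\theta_t$ is a function of the earlier particle positions. The chain rule for Gaussian transitions gives
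$$
\mathbb E\mathcal K=\frac\tau4\sum_{t=k}^{k+K-1}\mathbb E\sum_{a:\,i(a)\in I_t}\|\nabla_zf(\theta_t,z_t^a)-\nabla_zf(\theta_k,z_t^a)\|^2\le C\,nm\,\ell D_k .
$$
Let $\Xi=\frac1{nm}\sum_ag(\theta_k,z_{k+K}^a)-\widetilde G$. Under the frozen law, $\Xi$ is an average of $nm$ independent centered vectors of norm at most $2L$. Under that law, Hoeffding's lemma and the bounded differences inequality give
$$
\log\mathbb Ee^{v^\top\Xi}\le\frac{C\|v\|^2}{nm},\qquad \mathbb Ee^{c\,nm\|\Xi\|^2}\le C .
$$
By (F3), under the true law,
$$
\|\mathbb E[\Xi\mid\mathcal G_k]\|^2\le\frac{C\mathcal K}{nm},\qquad \mathbb E[\|\Xi\|^2\mid\mathcal G_k]\le\frac{C(1+\mathcal K)}{nm}.
$$
Finally, $E_k$ differs from $\Xi+\widetilde G-\nabla\Phi(\theta_k)$ by at most $L\|\theta_{k+K}-\theta_k\|$. Together with (12), this proves both bounds. ∎

**Proof of Theorem 4.2.** We first assume $m<\infty$.

*Upper bound.* The vectors $v_t-G_t$ are martingale differences for the natural filtration of the run. The variance formula for sampling without replacement bounds their second moments by $2L^2\nu$. Hence
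$$
D_k\le2\gamma^2K\sum_{t=k}^{k+K-1}\mathbb E\|G_t\|^2+4L^2\gamma^2K\nu .
$$
Let $A,B,D$ be the averages over $k\in[T]$ of $\mathbb E\|\nabla\Phi(\theta_k)\|^2$, $\mathbb E\|G_{k+K}\|^2$ and $D_k$. Put
$$
\Gamma=\gamma K\le c_2/\ell,\qquad \varepsilon=\tau^2d+\gamma\nu+\frac1{\gamma T}.
$$
Shifting indices by at most $K$ changes $B$ by at most $L^2K/T\le L^2\varepsilon$. The bound on $D_k$ and Lemma 4.1 therefore give
$$
D\le C(\Gamma^2B+\Gamma\varepsilon),\qquad B\le C\Big(A+\varepsilon+\ell D+\frac1{nm}\Big). \tag{13}
$$
For small $c_2$, it follows that $B\le C(A+\varepsilon+\frac1{nm})$.

Let $t=k+K$. Smoothness of $\Phi$ gives
$$
\mathbb E[\nabla\Phi(\theta_t)^\top G_t]\le\frac{\mathbb E\Phi(\theta_t)-\mathbb E\Phi(\theta_{t+1})}\gamma+C\gamma\big(\mathbb E\|G_t\|^2+\nu\big).
$$
On the other hand,
$$
\nabla\Phi(\theta_t)^\top G_t=\|\nabla\Phi(\theta_k)\|^2+\nabla\Phi(\theta_k)^\top E_k+\big(\nabla\Phi(\theta_t)-\nabla\Phi(\theta_k)\big)^\top G_t .
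$$
Condition the middle term on $\mathcal G_k$. Lemma 4.1 and Young's inequality give
$$
\mathbb E[\nabla\Phi(\theta_t)^\top G_t]\ge\tfrac12\mathbb E\|\nabla\Phi(\theta_k)\|^2-C\Big(\tau^2d+\ell D_k+\frac{D_k}\Gamma+\Gamma\,\mathbb E\|G_t\|^2\Big).
$$
Average the two inequalities over $k\in[T]$. We have $\gamma\le\Gamma$, $\ell\le1/\Gamma$, and $\Phi(\theta_{K+1})-\inf\Phi\le L+2L^2\Gamma\le C$. Using (13),
$$
A\le C\Big(\varepsilon+\Gamma B+\frac D\Gamma\Big)\le C\Big(\varepsilon+\Gamma A+\frac\Gamma{nm}\Big).
$$
For small $c_2$, the term $C\Gamma A$ is absorbed on the left. Then (3) gives $A\le C(c_1^2+c_2+1/C_2)\varrho^2$, which is at most $\varrho^2$ for suitable $c_1,c_2,C_2$. The horizon in (3) is at most $C\ell^2\mathcal T$.

*Lower bound, Langevin noise.* An accurate scheme is also accurate on $\mathcal C(1,\frac12)\subseteq\mathcal C(L,\alpha)$, so Section 3 applies. The cost is at most $bmT$. Theorem 3.5 gives
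$$
T\ge\frac{c\sqrt d}{bm\,\varrho^2\bar\varrho^3}.
$$

*Lower bound, stored particles.* We keep the notation from the proof of Theorem 3.5. By (9), $\mathbb E\langle N_J\rangle\ge M/256$. Given $R$, the weight $w_k^a$ has mean $1/(nm)$. It is independent of $N_{Jk}^a$, which depends only on earlier index sets. By (8),
$$
\frac M{256}\le\mathbb E\langle N_J\rangle\le\frac{\mathbb EW}{nm}\le\frac{2pbT}n .
$$
Hence $T\ge cn\sqrt d/(b\varrho^2\bar\varrho)$.

*Lower bound, mini-batch noise.* We may assume $n\ge2$. Choose signs $\varsigma_i$ whose mean satisfies $|\bar\varsigma|\le1/3$. Let $x_i=(\varsigma_i\pi/2,0,\dots,0)$, and use the test function $h(z)=\sin z[1]-e^{-1/2}\bar\varsigma$. Given the plan, $h(Z_k^a)$ has mean
$$
e^{-1/2}\big(\varsigma_{i(a)}e^{-\delta_k^a/2}-\bar\varsigma\big).
$$
Since $1-e^{-\delta/2}\le\min\{1,\sqrt d\,\delta\}$, Lemmas 3.2 and 3.3 imply
$$
\Big\|\sum_{k<R}q_{Rk}\Big(\frac1b\sum_{i\in I_k}\varsigma_i-\bar\varsigma\Big)\Big\|_{L^2}\le C\bar\varrho .
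$$
The terms in parentheses are centered, independent of each other and of $R$, and have variance at least $8\nu/9$. On $\mathcal E$ we have $\sum_{J\le k<R}q_{Rk}\ge1/128$, so $\sum_kq_{Rk}^2\ge c/(R-J)$. Thus
$$
\nu\,\mathbb E[\mathbf 1_{\mathcal E}/(R-J)]\le C\bar\varrho^2 .
$$
As in Step 4 of Theorem 3.5, the Cauchy–Schwarz inequality and (8) give $T\ge c\nu/(\varrho^2\bar\varrho^2)$. The three lower bounds together prove the claim for finite $m$.

*The case $m=\infty$.* Fix a horizon and a schedule, and condition on the index sets. The mean-field decisions are then deterministic. For each data point, drive $m$ independent particles by these decisions, using the same Gaussian vectors as the $m$-particle scheme. Their gradient averages differ from the mean-field gradients by at most $L/\sqrt m$ in $L^2$.

All updates are Lipschitz. Induction on the $L^2$ errors of the decision, the momentum and the individual particles gives
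$$
\max_{k\le T}\|\theta_k^{(m)}-\theta_k^{(\infty)}\|_{L^2}\le C_{T,L}/\sqrt m,
$$
uniformly over the class. Hence a $\varrho$-accurate mean-field scheme is $2\varrho$-accurate for all large finite $m$, and the lower bounds for stored particles and mini-batch noise apply. Conversely, the parameters (3) do not depend on $m$ once $m\ge\varrho^{-2}$. So the upper bound passes to the limit. ∎

## D Additional Results

Part (I) of the next lemma is a perturbed form of the entropy bound in [16]. Part (II) is the LSI analogue of the estimate in [15].

**Lemma D.1.** Let $\mu\propto e^{-V}$ satisfy LSI with constant $\alpha$, let $\nabla V$ be $(1+L)$-Lipschitz, and let $\tau\le c$. Consider
$$
z_{k+1}=z_k-\tau\nabla V(z_k)+\tau p_k+\sqrt{2\tau}\,\zeta_k,
$$
where $p_k$ is adapted and $\mathbb E\|p_k\|^2\le\bar p^2$. Let $H_k=\mathrm{KL}(z_k\|\mu)$. Then:

(I) $H_k\le C(e^{-ck\tau}H_0+\tau d+\bar p^2)$.

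(II) If $\bar p=0$, then $\mathcal W_2^2(z_k,\mu)\le C(e^{-ck\tau}H_0+\tau^2d)$.

**Proof.** We may assume $H_0<\infty$.

*An entropy estimate.* Let $Y$ be as in (F4). Take a bounded $\varphi$ with $\mathbb E_\mu e^\varphi=1$, and put $\psi=\log P_te^{\varphi/2}$. For the Langevin diffusion with any initial law, $\exp(\varphi(X_t)/2-\psi(X_0))$ has mean one. By (F3) and (F4),
$$
\tfrac12\mathbb E\varphi(Y_t)\le\mathbb E\psi(Y_0)+\tfrac14\int_0^t\mathbb E\|u_s\|^2\mathrm ds .
$$
By (F1) and (F3), $(1+e^{2\alpha t})\mathbb E\psi(Y_0)\le\mathrm{KL}(Y_0\|\mu)$. Taking the supremum over $\varphi$ gives
$$
\mathrm{KL}(Y_t\|\mu)\le\frac{2\,\mathrm{KL}(Y_0\|\mu)}{1+e^{2\alpha t}}+\frac12\int_0^t\mathbb E\|u_s\|^2\mathrm ds .
$$
Since $2/(1+e^2)\le e^{-1}$, iterating over intervals of length $1/\alpha$ yields
$$
\mathrm{KL}(Y_t\|\mu)\le Ce^{-\alpha t}\mathrm{KL}(Y_0\|\mu)+C\int_0^te^{-\alpha(t-s)}\mathbb E\|u_s\|^2\mathrm ds. \tag{14}
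$$

*Part (I).* Interpolate the chain by $X_{k\tau}=z_k$ and
$$
\mathrm dX_t=(-\nabla V(z_k)+p_k)\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad k\tau\le t<(k+1)\tau .
$$
On this interval, put $\eta_t=\nabla V(X_t)-\nabla V(z_k)$. By (F2),
$$
\mathbb E\|\eta_t\|^2\le C(\tau^2H_k+\tau d+\bar p^2). \tag{15}
$$
Applying (14) with $u_t=\eta_t+p_k$ gives, for some constant $C_3$,
$$
H_k\le C_3\Big(e^{-\alpha k\tau}H_0+\tau d+\bar p^2+\tau^3\sum_{j<k}e^{-\alpha(k-j)\tau}H_j\Big).
$$
If $4C_3\tau^2\le\alpha$, induction gives $H_k\le2C_3(e^{-\alpha k\tau/2}H_0+\tau d+\bar p^2)$.

*Part (II).* Let $n_0=\lceil1/\tau\rceil$. We first show that, for any deterministic function $\omega$ with $|\omega|\le1$,
$$
\mathbb E\Big\|\int_{k\tau}^{(k+n_0)\tau}\omega(t)\eta_t\,\mathrm dt\Big\|^2\le C\tau^2(d+H_k). \tag{16}
$$
The integral equals $\int_0^\tau\Sigma_s\,\mathrm ds$, where
$$
\Sigma_s=\sum_{j=k}^{k+n_0-1}\omega(j\tau+s)\big[\nabla V(X_{j\tau+s})-\nabla V(X_{j\tau})\big].
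$$
We bound $\Sigma_s$ under the stationary Langevin diffusion, whose expectation we denote by $\mathbb E^*$, using Davies' method [6]. For bounded $\lambda$-Lipschitz $\psi$ and $g_t=P_t(e^\psi g)$,
$$
\frac{\mathrm d}{\mathrm dt}\int e^{-2\psi}g_t^2\,\mathrm d\mu=-2\int e^{-2\psi}\big(\|\nabla g_t\|^2-2g_t\nabla\psi^\top\nabla g_t\big)\mathrm d\mu\le2\lambda^2\int e^{-2\psi}g_t^2\,\mathrm d\mu .
$$
So $e^{-\psi}P_se^\psi$ has norm at most $e^{\lambda^2s}$ on $L^2(\mu)$. Apply this to truncations of the functions $\omega(j\tau+s)\,v^\top\nabla V$. The Markov property, the contractivity of $P_{\tau-s}$ and Fatou's lemma give
$$
\mathbb E^*e^{v^\top\Sigma_s}\le e^{2(1+L)^2\|v\|^2}.
$$
Integrating over $v\sim\mathcal N\big(0,\mathbf I/(8(1+L)^2)\big)$ gives
$$
\mathbb E^*\exp\Big(\frac{\|\Sigma_s\|^2}{16(1+L)^2}\Big)\le2^{d/2}.
$$
By (F4) and (15), the path law of $X$ on this window has divergence at most $C(H_k+\tau d)$ from the stationary law. By (F3), $\mathbb E\|\Sigma_s\|^2\le C(d+H_k)$. This proves (16).

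Now define $\Delta_t=\int_0^te^{s-t}\eta_s\,\mathrm ds$. Split the integral into windows of length $n_0\tau\in[1,2]$. Minkowski's inequality, (16) and part (I) give
$$
\mathbb E\|\Delta_t\|^2\le C\tau^2(d+e^{-ct}H_0).
$$
The process $Y=X-\Delta$ has the form in (F4), with
$$
u_t=\nabla V(Y_t)-\nabla V(X_t)+\Delta_t,\qquad \|u_t\|\le(2+L)\|\Delta_t\| .
$$
By (14), $\mathrm{KL}(Y_t\|\mu)\le C(e^{-ct}H_0+\tau^2d)$. Talagrand's inequality and $\mathcal W_2(X_t,Y_t)\le\|\Delta_t\|_{L^2}$ complete the proof. ∎
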